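\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\W{{\mathcal W}^1}
\def\Ha{{\mathcal H}}
\def\A{{\mathcal A}}
\def\G{{\mathcal G}}
\def\Q{{\mathcal Q}}
\def\X{{\bf X}_0^\sharp}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\title[Jacobians, Hardy spaces and branched transport]{Distributional Jacobians, Hardy spaces and critical branched transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Jacobian of a bounded map with gradient in $L^{N-1}(\R^N)$ lies in the completion $\X$ of the balanced measures for the Kantorovich norm. We determine the linear span of these Jacobians. For $N\ge3$ it consists of the elements of $\X$ which are the sum of a distribution in the Hardy space $\Ha^{1-1/N}$ and of a series of weighted dipoles $\sum_k m_k(\delta_{p_k}-\delta_{n_k})$ with $\sum_k m_k^{1-1/N}|p_k-n_k|<\infty$. The number of Jacobians needed depends only on $N$, and their least total energy is found up to constant factors. For $N=2$ the description is false.
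\end{abstract}
\maketitle

\section{Introduction}

Mass transportation enters the theory of Sobolev maps through the minimal connection of their singularities. As there may be infinitely many singularities, one has to transport distributions rather than measures. A suitable space is
$$\X:=\{\dv\nu\ :\ \nu\in L^1(\R^N;\R^N)\},$$
with the Kantorovich norm
$$\W(f):=\sup\{\langle f,\varphi\rangle : \varphi\in C_c^\infty,\ |\nabla\varphi|\le1\}=\inf\{\|\nu\|_1 : \dv\nu=f\}.$$
It is the completion of the space of compactly supported measures which are balanced, that is, of total mass zero (see \cite{BCJ,CKK}). We consider the class $\A$ of bounded maps $u\in W^{1,N-1}_{loc}(\R^N;\R^N)$ of finite energy, the energy and the Jacobian being
$$E(u):=\int_{\R^N}|\nabla u|^{N-1}dx,\qquad Ju:=\frac1N\dv\big((\cof\nabla u)^Tu\big).$$
For $N=3$ these are the bounded maps with finite Dirichlet integral. Throughout, $\omega_N$ is the volume of the unit ball and
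$$\alpha:=1-\frac1N,\qquad \kappa:=N(N-1)^{(N-1)/2}.$$

Bouchitt\'e, Buttazzo and De Pascale \cite{BBD} single out two families in $\X$: the Jacobians of such maps, and the infinite sums of dipoles. We ask how far the first family goes beyond the second. Which subspace of $\X$ do the Jacobians span, and which transport cost measures the energy needed to produce a given element? We first recall what is known under stronger assumptions on the maps.

\medskip
$\bullet$ If $|u|=R$, the Jacobians are exactly the series $f=\omega_NR^N\sum_k(\delta_{p_k}-\delta_{n_k})$ with $\sum_k|p_k-n_k|<\infty$ (see \cite{ABO}, and also \cite{BBM,Po}). For a finite sum, Brezis, Coron and Lieb \cite{BCL} showed that the least energy is $\kappa\W(f)/R$.

\medskip
$\bullet$ If $\nabla u\in L^q$ with $N^2/(N+1)<q\le N$, then $Ju$ is in the real Hardy space $\Ha^{q/N}$, by the theorem of Coifman, Lions, Meyer and Semmes \cite{CLMS}. Conversely, functions in $\Ha^1$ or in $L^p$, $1<p<\infty$, are series of Jacobians \cite{CLMS,Hy}, although a function in $\Ha^1$ need not be the Jacobian of one map with gradient in $L^N$ \cite{NJ}. Our exponent $q=N-1$ lies below this range. The inclusion in $\Ha^{\alpha}$ fails even for smooth compactly supported maps, because it would force the first moments of $Ju$ to vanish.

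\medskip
$\bullet$ In branched transport \cite{BCM}, moving a mass $m$ over a length $\ell$ costs $m^\theta\ell$ with $\theta<1$. Such costs govern Hopf singularities \cite{HR,Be} and suitable energies of maps into products of spheres \cite{BLMO}. The value $\theta=\alpha$ is critical: it is the largest one for which the Lebesgue measure on a cube cannot be reached from a point at finite cost \cite{DS}.

\medskip
The answer combines the Hardy space with the critical branched cost. Fix a nonnegative $\phi\in C_c^\infty(B(0,1))$ of integral one and put $\phi_t=t^{-N}\phi(\cdot/t)$. A tempered distribution $h$ is in $\Ha^\alpha$ when $\|h\|_{\Ha^\alpha}^\alpha:=\int\sup_{t>0}|h*\phi_t|^\alpha dx$ is finite.

\begin{definition}
We denote by $\G\subset\X$ the space of the series
\begin{equation}\label{dip}
g=\sum_k m_k(\delta_{p_k}-\delta_{n_k}),\qquad m_k>0,\quad \sum_k(m_k+m_k^\alpha)|p_k-n_k|<\infty,
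\end{equation}
and by $G(g)$ the infimum of $\sum_k m_k^\alpha|p_k-n_k|$ over all such representations. For $f\in\X$ we set, with $\inf\emptyset=+\infty$,
$$[f]:=\inf\big\{\|h\|_{\Ha^\alpha}^\alpha+G(g)\ :\ f=h+g,\ h\in\Ha^\alpha,\ g\in\G\big\}.$$
\end{definition}

Our main result (Theorem \ref{main}) is that for $N\ge3$
$$\operatorname{span}\{Ju : u\in\A\}=(\Ha^\alpha\cap\X)+\G,$$
and that the least energy
$$E_R(f):=\inf\Big\{\sum_{j=1}^nE(u_j)\ :\ n\ge1,\ u_j\in\A,\ |u_j|\le R,\ \sum_{j=1}^nJu_j=f\Big\}$$
satisfies, with $C$ depending only on $N$,
\begin{equation}\label{energy}
\max\Big\{\frac\kappa R\,\W(f),\ \frac1C\,[f]\Big\}\ \le\ E_R(f)\ \le\ \frac\kappa R\,\W(f)+C\,[f].
\end{equation}
So the formula of \cite{BCL} holds on the whole span, up to an error which stays bounded as $R\to0$. For large $R$ the Kantorovich norm gives way to $[f]$. Every element of $\G$ turns out to be a single Jacobian. We do not characterize the set of single Jacobians, which in view of \cite{NJ} we do not expect to be a vector space.

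\begin{example}\label{ex}
Take points with $|p_k-n_k|=1/k$ such that the closed balls $\overline B(p_k,1/k)$ are disjoint and lie in a bounded set. Let $m_k=(\log(k+1))^{-1/\alpha}$. Then $\sum_km_k(\delta_{p_k}-\delta_{n_k})$ converges absolutely in $\X$, but it is not a finite sum of Jacobians (Proposition \ref{sep}). In contrast, every balanced measure with compact support is such a sum.
\end{example}

Section 2 collects some tools. In Section 3 we construct maps with a prescribed sum of Jacobians. In Section 4 we decompose an arbitrary Jacobian, prove the main theorem and compare it with classical results. Section 5 shows that the assumption $N\ge3$ cannot be removed.

\section{Preliminary results of Harmonic Analysis and Measure Theory}

Here $N\ge2$, and $C$ denotes constants depending only on $N$. Cubes are parallel to the axes. A cube $Q$ has side $\ell(Q)$ and centre $x_Q$, and $tQ$ is the open concentric cube of side $t\ell(Q)$. We write $D_r=(-r/2,r/2)^N$.

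The operator norm of $\cof\nabla u$ is at most $(N-1)^{-(N-1)/2}|\nabla u|^{N-1}$, whence
\begin{equation}\label{basic}
\W(Ju)\le\kappa^{-1}\|u\|_\infty E(u).
\end{equation}
We say that $u_j\to u$ \emph{in energy} if $u_j\to u$ a.e.\ and $E(u_j-u)\to0$. For a uniformly bounded sequence in $\A$ this gives the convergence of $(\cof\nabla u_j)^Tu_j$ in $L^1$, and so $Ju_j\to Ju$ in $\X$.

\subsection{Whitney cubes}
Let $O$ be an open set of finite measure. The maximal dyadic cubes $Q$ with $\overline{5Q}\subset O$ form a partition $\Q(O)$ of $O$. Touching cubes have sides in ratio at most $2$, the cubes touching $Q$ (including $Q$) cover $2Q$, and $\dist(\cdot,O^c)\le C\ell(Q)$ on $2Q$. In particular each $2Q$ meets a bounded number of cubes $2Q'$. Hence $\Q(O)$ can be coloured with $K_0=K_0(N)$ colours so that the cubes $2Q$ of one colour are disjoint. We fix $\eta_Q\in C_c^\infty(2Q;[0,1])$ with $\eta_Q=1$ on $\frac32Q$ and $|\nabla\eta_Q|\le C/\ell(Q)$.

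Let $s:=N+1$, and let $L^s_0(Q)$ be the space of $L^s$ functions which vanish outside $Q$ and have integral zero.

\begin{lemma}\label{redist}
There is a linear operator $\Pi$ which sends each family $e_Q\in L_0^s(2Q)$, $Q\in\Q(O)$, to a family $b_Q\in L^s_0(\frac32Q)$ with
$$\sum_Qb_Q=\sum_Qe_Q,\qquad \sum_Q\|b_Q\|_s^s\le C\sum_Q\|e_Q\|_s^s.$$
\end{lemma}

\begin{proof}
If $Q'\ne Q$ touches $Q$, the set $Y=Q\cap\frac32Q'$ has measure at least $8^{-N}|Q|$. Assign to $Q'$ the function $e_Q1_{Q'}-|Y|^{-1}1_Y\int_{Q'}e_Q$. What is left of $e_Q$ after subtracting these functions lies in $L_0^s(Q)$ and is assigned to $Q$. Let $b_Q$ be the sum of the boundedly many functions assigned to $Q$.
\end{proof}

\subsection{Blocks and averages on cubes}
Put $A_rf:=r^{-N}f*1_{D_r}$. Since $\nabla1_{D_r}$ is a finite measure, $A_r$ maps $\X$ continuously into $L^1$. Thus an element of $\X$ has a well defined average on almost every cube of side $r$.

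\begin{definition}
A block is a function $a$, given together with an open cube $P$ of side $\ell$ and a number $\lambda>0$, such that $|a|\le\lambda^N1_P$ and $\int a=0$. Its mass is $m:=\lambda^N|P|$, and
$$\cost(a):=\lambda^{N-1}|P|=m^\alpha\ell.$$
\end{definition}

The value $A_ra(x)$ is zero unless $x+D_r$ meets $P$ without containing it. Therefore
\begin{equation}\label{cases}
\begin{aligned}
&|A_ra|\le\lambda^N1_{2P}&&\text{if } r\le\ell,\\
&|A_ra|\le mr^{-N},\quad |\{A_ra\ne0\}|\le C\ell r^{N-1}&&\text{if } r>\ell,
\end{aligned}
\end{equation}
and in both cases
\begin{equation}\label{avg}
\int|A_ra|^\alpha dx\le C\cost(a).
\end{equation}
If countably many blocks $a_i$ have finite total cost, then $\sum_iA_ra_i$ converges in $L^\alpha$ and absolutely a.e. We say that they \emph{represent} $f\in\X$ if this sum equals $A_rf$ for every $r>0$. This is the case when $\sum_i a_i$ converges to $f$ in $\X$.

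\begin{prop}\label{repr}
If $f\in\X$, $[f]<\infty$ and $\eps>0$, then $f$ is represented by blocks of total cost at most $C[f]+\eps$.
\end{prop}

\begin{proof}
Let $f=h+g$ with $h\in\Ha^\alpha$ and $g$ as in \eqref{dip}. For one dipole $m(\delta_p-\delta_n)$ of length $\ell$, let $\rho_j^p$ be the uniform probability density on $p+D_{2^{-j}\ell}$, and define $\rho_j^n$ likewise. Then
\begin{equation}\label{tele}
m(\delta_p-\delta_n)=m(\rho_0^p-\rho_0^n)+\sum_{j\ge0}m(\rho^p_{j+1}-\rho^p_j)-\sum_{j\ge0}m(\rho^n_{j+1}-\rho^n_j).
\end{equation}
The terms are blocks. Their costs add up to at most $Cm^\alpha\ell$, and their norms in $\X$ to at most $Cm\ell$. This takes care of $g$.

By the atomic decomposition \cite[Chapter III, \S2]{St}, $h=\sum_ia_i$ in the sense of distributions, where the $a_i$ are blocks with vanishing first moments and $\sum_i\cost(a_i)\le C\|h\|^\alpha_{\Ha^\alpha}$. For such a block $a$ and any $t>0$, the function $a*\phi_t$ is a block of cost at most $C\cost(a)$. This is clear for $t\le\ell$. For $t>\ell$ it is supported in a cube of side $3t$ and, by Taylor's formula, bounded by $Cm\ell^2t^{-N-2}$. Its cost is then at most $Cm^\alpha(\ell/t)^{2\alpha}t\le Cm^\alpha\ell$, because $2\alpha\ge1$. Now \eqref{avg} gives
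$$\int\Big|\Big(A_rh-\sum_{i\le j}A_ra_i\Big)*\phi_t\Big|^\alpha dx\le C\sum_{i>j}\cost(a_i).$$
Since $h=f-g\in\X$, the function in parentheses is in $L^1$. We let $t\to0$, using Fatou's lemma, and then $j\to\infty$.
\end{proof}

In the opposite direction, one dipole is enough to bring a block into $\Ha^\alpha$.

\begin{lemma}\label{moment}
Let $N\ge3$. Let $\mu$ be a balanced measure on a closed cube $P$ of side $\ell$, with total variation at most $m$. There are $p,n\in P$ such that
$$m|p-n|\le\W(\mu),\qquad \|\mu-m(\delta_p-\delta_n)\|_{\Ha^\alpha}^\alpha\le Cm^\alpha\ell.$$
In particular $[\mu]\le Cm^\alpha\ell$.
\end{lemma}

\begin{proof}
Take $n=x_P$ and $p=x_P+m^{-1}\int(x-x_P)\,d\mu$. Testing $\mu$ with linear functions gives the first inequality. The measure $\mu-m(\delta_p-\delta_n)$ has total variation at most $3m$ and annihilates affine functions. Let $\mu^*$ be its maximal function with respect to $\phi$. The weak $(1,1)$ inequality gives $\int_{2P}(\mu^*)^\alpha\le Cm^\alpha|P|^{1-\alpha}=Cm^\alpha\ell$. Outside $2P$, Taylor's formula gives $\mu^*(x)\le Cm\ell^2|x-x_P|^{-N-2}$. As $(N+2)\alpha>N$ for $N\ge3$, this region also contributes at most $Cm^\alpha\ell$.
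\end{proof}

\subsection{Distributions with integer charges}
Statements of the following kind are known for vector fields with integer fluxes (see \cite{CG}, and \cite{Po} for the closedness of the set of sums of dipoles). We prove the version that we need.

\begin{lemma}\label{integer}
Let $z\in\X$ and assume that $z*1_{D_r}\in\Z$ a.e.\ for $r=1,\frac12,\frac13,\dots$ Then for every $\eps>0$ we can write $z=\sum_k(\delta_{p_k}-\delta_{n_k})$ with $\sum_k|p_k-n_k|\le\W(z)+\eps$.
\end{lemma}

\begin{proof}
Let $f=\dv\nu$ with $\nu\in L^1$, and let $\theta_i(x)$ be the flux of $\nu$ through the face of $x+D_r$ with outer normal $e_i$. Then $\|\theta_i\|_1\le r^{N-1}\|\nu\|_1$. For a.e.\ $y\in D_1$, summing over $x\in r(y+\Z^N)$, we obtain a finite balanced measure
$$f_{r,y}:=\sum_x(f*1_{D_r})(x)\,\delta_x=\sum_{i=1}^N\sum_x\theta_i(x)(\delta_x-\delta_{x+re_i}),$$
and $\int_{D_1}\W(f_{r,y})\,dy\le N\|\nu\|_1$. If $\nu\in C_c^\infty$, then $\W(f_{r,y}-f)\le Cr\|f\|_1$. By density, $\int_{D_1}\W(f_{r,y}-f)\,dy\to0$ as $r\to0$ for every $f\in\X$.

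For $r=1/j$ and a.e.\ $y$ the finite measure $z_{r,y}$ has integer weights, so it is a finite sum of unit dipoles. We can therefore choose such sums $z_j$, $j\ge1$, with $\W(z_j-z)\le\eps2^{-j-1}$. Put $z_0=0$. By the duality formula for minimal connections \cite{BCL}, $z_j-z_{j-1}$ is a finite sum of unit dipoles of total length $\W(z_j-z_{j-1})$. It remains to sum over $j$.
\end{proof}

\section{The Prescribed Jacobian Problem}

In this section $N\ge3$. We first realize series of dipoles. We then realize series of blocks by maps which may be unbounded, and finally make these maps bounded at the price of new dipoles.

\subsection{Weighted dipoles}
We use the dipole of \cite{BCL}. Given $p\ne n$, an open set $V\supset[p,n]$, a unit vector $e$ and $\eps>0$, there is $w\in\A$ with $|w|=1$, locally Lipschitz off $\{p,n\}$ and equal to $e$ outside a compact subset of $V$, such that
\begin{equation}\label{bcl}
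Jw=\omega_N(\delta_p-\delta_n),\qquad E(w)\le\kappa\omega_N|p-n|+\eps.
\end{equation}
The dipoles will be inserted one at a time, as for sphere-valued maps \cite{ABO}, but on spheres of different radii.

\begin{prop}\label{single}
Let $g$ be as in \eqref{dip}, with $m_k\le\omega_NR^N$, and let $\eps>0$. There is $u\in\A$ such that $Ju=g$, $|u|\le2R$ and
$$E(u)\le\kappa\,\omega_N^{1/N}\sum_km_k^\alpha|p_k-n_k|+\eps.$$
If all the $m_k$ equal $\omega_NR^N$, we can have $|u|=R$.
\end{prop}

Splitting the dipoles with $m_k>1$ into $\lceil m_k\rceil$ equal ones, we see that every element of $\G$ is a single Jacobian.

\begin{proof}
We may assume that the segments $I_k=[p_k,n_k]$ are nondegenerate and disjoint. Indeed, put all the dipoles on a waiting list. At step $j$ remove one of them, $(p,n)$, and select $p'\ne n'$ within $\delta2^{-j}$ of $p,n$ so that $[p',n']$ misses the segments selected earlier. This is possible as $N\ge3$. Add $(p,p')$ and $(n',n)$ to the list, with the same weight. Order the steps so that every listed dipole is eventually removed. The norms of all the dipoles ever listed are summable, so the sum of those still waiting tends to $0$ in $\X$. Hence the selected dipoles add up to $g$. They use the same weights, and the cost has grown by at most $4\delta\sup_km_k^\alpha$.

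Let $u_0$ be a constant of modulus $R$. Suppose that $u_{k-1}\in\A$ has as Jacobian the sum of the first $k-1$ dipoles, is locally Lipschitz off their endpoints, and takes values in a finite union of spheres inside $\overline B(0,2R)$. Let $Z_k$ be the open $\delta$-neighbourhood of $I_k$, for a new small $\delta$. A segment has zero $(N-1)$-capacity when $N\ge3$. So there is $\eta\in C_c^\infty(Z_k;[0,1])$, equal to $1$ near $I_k$, with $\int|\nabla\eta|^{N-1}\le\delta$. Set
$$\tilde u(x)=u_{k-1}\big(x+\eta(x)(p_k-x)\big).$$
The set $Z_k$ is convex and $u_{k-1}$ is Lipschitz near $I_k$. Thus $\tilde u$ is Lipschitz near $\overline{Z_k}$ and $\int_{Z_k}|\nabla\tilde u|^{N-1}\to0$ as $\delta\to0$. Both maps have zero determinant a.e., so $J\tilde u=Ju_{k-1}$.

Near $I_k$ the map $\tilde u$ equals a constant $b=|b|e$, with $|e|=1$. Take $w$ as in \eqref{bcl}, with $V$ the interior of $\{\eta=1\}$, and put
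$$u_k=\tilde u+\rho(w-e),\qquad\rho=(m_k/\omega_N)^{1/N}\le R.$$
This adds the $k$-th dipole to the Jacobian. The new values lie on the sphere of centre $(|b|-\rho)e$ and radius $\rho$. That sphere is contained in $\overline B(0,2R)$, and equals $\partial B(0,R)$ if $|b|=\rho=R$. With suitable $\delta$ and $w$,
$$|Z_k|\le2^{-k},\qquad\int_{Z_k}|\nabla u_k|^{N-1}\le\kappa\,\omega_N^{1/N}m_k^\alpha|p_k-n_k|+\eps2^{-k}.$$
As $u_k=u_{k-1}$ outside $Z_k$, the sequences $u_k$ and $\nabla u_k$ are eventually constant at almost every point, and $\sup_k|\nabla u_k|^{N-1}\le\sum_k1_{Z_k}|\nabla u_k|^{N-1}$ a.e. So $u_k$ converges in energy, and its limit has the required properties.
\end{proof}

\subsection{Series of blocks}
One block becomes a sum of $N$ Jacobians by solving a divergence equation, as in \cite{Hy}. The difficulty is to treat infinitely many overlapping blocks with a bounded number of maps. We linearize the determinant around maps which are nondegenerate on each of the relevant cubes. Their construction by colours is in the spirit of \cite{Se}.

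\begin{prop}\label{blocks}
Let $(a_i)$ be blocks of total cost $S<\infty$. For $1\le j\le NK_0$ there are maps $u^j_k\in W^{1,N}_{loc}(\R^N;\R^N)$ of finite energy, converging in energy as $k\to+\infty$ to maps $u^j\in W^{1,N-1}_{loc}$, such that $\sum_jE(u^j)\le CS$ and, for every $r>0$,
$$A_r\Big(\sum_j\det\nabla u_k^j\Big)\to\sum_iA_ra_i\qquad\text{a.e.}$$
\end{prop}

\begin{proof}
Let $t_k=\Lambda^k$ for $k\in\Z$, where $\Lambda\ge2$ will be fixed in Step 3. Until then $C$ does not depend on $\Lambda$.

\emph{Step 1: levels.} Let $P_i,\ell_i,\lambda_i$ be the data of $a_i$, and set
$$\Gamma=\sum_i\lambda_i^N1_{14P_i},\qquad O_k=\{\Gamma>t_{k-1}^N\},\qquad\Q_k=\Q(O_k).$$
The sets $O_k$ are open, and
\begin{equation}\label{gamma}
\int\Gamma^\alpha dx\le14^NS,\qquad\sum_kt_k^\gamma1_{O_k}\le C_{\Lambda,\gamma}\Gamma^{\gamma/N}\quad(\gamma>0).
\end{equation}
Let $\Gamma_i$ be the sum of $\lambda_j^N$ over those $j$ with $\ell_j\ge\ell_i$ and $P_j\cap P_i\ne\emptyset$. Then $\Gamma\ge\Gamma_i$ on $12P_i$, so $0<\Gamma_i<\infty$. We say that $a_i$ has level $k$ if $t_{k-1}^N<\Gamma_i\le t_k^N$.

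The sum of the $|a_i|$ of level $k$ is at most $t_k^N$. To see this, take finitely many cubes of level $k$ containing a given point, and use $\Gamma_i\le t_k^N$ for the smallest one.

If $a_i$ has level $k$, then $12P_i\subset O_k$. Hence the cube $Q\in\Q_k$ containing the centre of $P_i$ has side at least $\ell_i$, and $P_i\subset2Q$. Let $f_{k,Q}$ be the sum of the blocks attached to $Q$ in this way. Then $f_{k,Q}\in L_0^s(2Q)$ and $|f_{k,Q}|\le t_k^N$.

\emph{Step 2: the maps.} The unknown is a family $b=(b_{k,Q})$, with $b_{k,Q}\in L^s_0(\frac32Q)$ for $Q\in\Q_k$, in the Banach space with norm
$$\|b\|^s=\sum_kt_k^{-2}B_k^s,\qquad B_k^s:=\sum_{Q\in\Q_k}\|b_{k,Q}\|_s^s.$$
By \cite{Bo} the divergence has a linear right inverse $\mathcal B_Q:L^s_0(\frac32Q)\to W^{1,s}_0(\frac32Q;\R^N)$ with $\|\nabla\mathcal B_Q\psi\|_s\le C\|\psi\|_s$. For each colour $c$ define, summing over the cubes of $\Q_k$ of that colour,
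$$X_k^c(x)=t_k\sum_Q\eta_Q(x)(x-x_Q),\qquad Y_k^c=\sum_Q\mathcal B_Qb_{k,Q}.$$
These maps vanish outside $O_k$, and $|\nabla X_k^c|\le Ct_k$, $\|\nabla Y^c_k\|_s\le CB_k$. By \eqref{gamma} the cubes of $\Q_k$ have side $O(t_k^{-\alpha})$. Together with Morrey's inequality and $B_k\le t_k^{2/s}\|b\|$, this shows that both maps are uniformly $O(t_k^{1/N})$. So the series
$$U_k^c=\sum_{j\le k}X_j^c,\qquad V_k^c=\sum_{j\le k}Y_j^c$$
converge in $W^{1,s}_{loc}$, and
\begin{equation}\label{UV}
|\nabla U_k^c|\le Ct_k,\qquad\|\nabla V_k^c\|_s\le C\sum_{j\le k}B_j.
\end{equation}
Let the $u_k^j$ be the $NK_0$ maps obtained by choosing a colour $c$ and replacing one component of $U_k^c$ by the same component of $V_k^c$. Then
$$d_k:=\sum_j\det\nabla u_k^j=\sum_cd_k^c,\qquad d_k^c:=\cof\nabla U_k^c:\nabla V_k^c.$$

\emph{Step 3: choice of $b$.} For $Q\in\Q_k$ of colour $c$ put
$$e_{k,Q}=(d_k^c-d_{k-1}^c)1_{2Q}-t_k^{N-1}b_{k,Q}.$$
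This depends linearly on $b$. Its integral is zero, because the determinant is a null Lagrangian and the restrictions of $X_k^c,Y_k^c$ to $2Q$ have compact support. Outside the cubes $2Q$ of colour $c$ we have $d_k^c=d^c_{k-1}$ a.e., and so
\begin{equation}\label{incr}
d_k-d_{k-1}=\sum_{Q\in\Q_k}\big(t_k^{N-1}b_{k,Q}+e_{k,Q}\big).
\end{equation}
On $2Q$ we have
$$e_{k,Q}=(\cof\nabla U_k^c-t_k^{N-1}I):\nabla Y_k^c+(\cof\nabla U_k^c-\cof\nabla U_{k-1}^c):\nabla V_{k-1}^c.$$
The first term vanishes outside $\frac32Q$, and on $\frac32Q$ we have $|\nabla U_k^c-t_kI|=|\nabla U^c_{k-1}|\le Ct_k/\Lambda$. By \eqref{UV} it follows that
\begin{equation}\label{err}
t_k^{1-N}\Big(\sum_{Q\in\Q_k}\|e_{k,Q}\|_s^s\Big)^{1/s}\le C\Big(\frac{B_k}\Lambda+\sum_{j<k}B_j\Big).
\end{equation}
With the operators $\Pi_k$ given by Lemma \ref{redist} for $O_k$, consider the system
\begin{equation}\label{fixed}
(b_{k,Q})_Q=t_k^{1-N}\,\Pi_k\big((f_{k,Q}-e_{k,Q})_Q\big),\qquad k\in\Z.
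\end{equation}
It has the form $b=\beta-Tb$, where $\|\beta\|^s\le C\sum_kt_k^{N-1}|O_k|<\infty$. By \eqref{err} and Young's inequality on $\Z$,
$$\|T\|\le C\Big(\Lambda^{-1}+\sum_{j\ge1}\Lambda^{-2j/s}\Big).$$
Fix $\Lambda=\Lambda(N)$ so that $\|T\|\le\frac12$. Then \eqref{fixed} has a solution, and $\|b\|^s\le CS$ by \eqref{gamma}.

For this solution, \eqref{incr} says that $d_k-d_{k-1}$ is the sum of the blocks of level $k$. By \eqref{UV}, $d_k\to0$ in $L^s$ as $k\to-\infty$. Thus $d_k$ is the sum of the blocks of level at most $k$. Their moduli add up to at most $2t_k^N$, so $A_r$ can be applied term by term, and $A_rd_k\to\sum_iA_ra_i$ a.e.

\emph{Step 4: energy.} Let $H^s=\sum_{k,c}t_k^{-2}|\nabla Y_k^c|^s$, so that $\int H^s\le CS$ and $|\nabla Y_k^c|\le Ht_k^{2/s}1_{O_k}$. By \eqref{gamma},
$$\sum_k|\nabla X_k^c|\le C\Gamma^{1/N},\qquad\sum_k|\nabla Y_k^c|\le CH\Gamma^{2/(sN)}.$$
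The $(N-1)$-th powers of both majorants have integral at most $CS$. For the second one this follows from H\"older's inequality:
$$\int H^{N-1}\Gamma^{2\alpha/s}\le\Big(\int H^s\Big)^{(N-1)/s}\Big(\int\Gamma^\alpha\Big)^{2/s}.$$
Hence $\nabla u_k^j$ converges in $L^{N-1}$, with the stated bound. Finally $u_k^j(x)$ is eventually constant wherever $\Gamma(x)<\infty$. By Poincar\'e's inequality the limit is in $W^{1,N-1}_{loc}$, and the convergence holds in energy.
\end{proof}

\subsection{Existence of bounded solutions}
Let $R_0=\omega_N^{-1/N}$. Take a smooth $\chi:[0,\infty)\to[0,R_0]$, equal to $R_0$ near $0$ and to $0$ on $[\frac13,\infty)$, and a hyperplane reflection $\Sigma$. Let $\Phi_0$ be the $\Z^N$-periodic map equal to $\chi(|y|)\Sigma y/|y|$ on $D_1$. Its gradient is in $L^{N-1}(D_1)$. Its pointwise determinant, given on $D_1$ by $-\chi'\chi^{N-1}|y|^{1-N}$, is smooth and has mean $\omega_NR_0^N=1$.

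On the torus we can therefore write $(1-\det\nabla\Phi_0)\,dy=d\sigma$ for a smooth $(N-1)$-form $\sigma$. Since
$$2\pi\,dy_i=\cos(2\pi y_i)\,d\sin(2\pi y_i)-\sin(2\pi y_i)\,d\cos(2\pi y_i),$$
$\sigma$ is a finite sum of forms $\tau_1\,d\tau_2\wedge\dots\wedge d\tau_N$ with smooth periodic $\tau_i$. This gives smooth periodic maps $\Phi_1,\dots,\Phi_L$ with
\begin{equation}\label{one}
\sum_{l=0}^L\det\nabla\Phi_l=1\qquad\text{on }\R^N\setminus\Z^N.
\end{equation}
Replacing each $\Phi_l$, $l\ge1$, by $j^N$ copies of $\Phi_l/j$, we may assume that $|\Phi_l|\le R_0$. All these objects depend only on $N$. We compose with them and average over translations, following the projection method of \cite{HKL}.

\begin{lemma}\label{fold}
Let $u\in W^{1,N-1}_{loc}(\R^N;\R^N)$ have finite energy. Then $\Phi_l(u-y)\in\A$ for a.e.\ $y\in D_1$, and
\begin{equation}\label{foldE}
\int_{D_1}E(\Phi_l(u-y))\,dy\le CE(u).
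\end{equation}
Moreover, for $F^yu:=\sum_lJ(\Phi_l(u-y))$ and every $r>0$:
\begin{enumerate}
\item if $u_k\to u$ in energy, then $(F^yu_k)*1_{D_r}\to(F^yu)*1_{D_r}$ in $L^1(\R^N\times D_1)$;
\item if $u\in W^{1,N}_{loc}$, then $(\det\nabla u-F^yu)*1_{D_r}\in\Z$ a.e.\ in $\R^N\times D_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a periodic $\psi\ge0$, Fubini's theorem gives
$$\int_{D_1}\int\psi(u-y)|\nabla u|^{N-1}dx\,dy=E(u)\int_{D_1}\psi.$$
Apply this to $\psi=|\nabla(\Phi_l*\phi_t-\Phi_l)|^{N-1}$ and let $t\to0$ along a subsequence. We find that for a.e.\ $y$ the map $\Phi_l(u-y)$ has weak gradient $\nabla\Phi_l(u-y)\nabla u$. The choice $\psi=|\nabla\Phi_l|^{N-1}$ gives \eqref{foldE}.

(1) The function $\tau(v)=\int_{D_1}|\nabla\Phi_l(y+v)-\nabla\Phi_l(y)|^{N-1}dy$ is bounded and tends to $0$ with $v$. Hence
$$\int_{D_1}E\big(\Phi_l(u_k-y)-\Phi_l(u-y)\big)dy\le CE(u_k-u)+C\int\tau(u_k-u)|\nabla u|^{N-1}dx\to0.$$
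Also $\Phi_l(u_k-y)\to\Phi_l(u-y)$ boundedly for a.e.\ $(x,y)$. So the vector fields which define the Jacobians converge in $L^1(\R^N\times D_1)$, and it suffices to convolve them in $x$ with $\nabla1_{D_r}$.

(2) By mollification and (1) we may assume that $u$ is smooth. By Sard's theorem, for a.e.\ $y$ all points of $y+\Z^N$ are regular values, and their preimages form a locally finite set. Off this set $F^yu=\det\nabla u$ by \eqref{one}. Near a point $x_0$ of it, $u$ is a diffeomorphism and $\Phi_0(u-y)$ takes values in $\partial B(0,R_0)$, with degree $\pm1$ around $x_0$. This contributes $\pm\omega_NR_0^N\delta_{x_0}=\pm\delta_{x_0}$. Thus $\det\nabla u-F^yu$ is a locally finite sum of Dirac masses with weights $\pm1$.
\end{proof}

\begin{theorem}\label{exist}
There is $K=K(N)$ with the following property. If $f\in\X$, $[f]<\infty$ and $R,\eps>0$, there are $w_1,\dots,w_K\in\A$ with $|w_j|\le R$ and
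$$f=\sum_{j=1}^KJw_j,\qquad\sum_{j=1}^KE(w_j)\le\frac\kappa R\,\W(f)+C[f]+\eps.$$
\end{theorem}

\begin{proof}
Multiplying the maps and $R$ by $t$, and $f$ by $t^N$, multiplies the energies, $\W(f)/R$ and $[f]$ by $t^{N-1}$. So we may assume that $R=R_0$. Represent $f$ by blocks of total cost $S\le C[f]+\eps$, and take the maps of Proposition \ref{blocks}. Put
$$z^y=f-\sum_jF^yu^j\in\X.$$
By Lemma \ref{fold}, the functions $\sum_j(\det\nabla u_k^j-F^yu_k^j)*1_{D_r}$ are integer-valued, and a subsequence of them converges a.e.\ in $\R^N\times D_1$ to $z^y*1_{D_r}$. Therefore $z^y$ satisfies the assumption of Lemma \ref{integer} for a.e.\ $y$.

By \eqref{foldE} we can fix such a $y$ for which the maps $\Phi_l(u^j-y)$ have total energy at most $CS$. Then $\W(z^y)\le\W(f)+CS$ by \eqref{basic}. Lemma \ref{integer} and Proposition \ref{single} give $w\in\A$ with $|w|=R_0$, $Jw=z^y$ and $E(w)\le\kappa\W(z^y)/R_0+\eps$. The maps $w$ and $\Phi_l(u^j-y)$ are $K=1+(L+1)NK_0$ in number. They satisfy the statement with $C\eps$ in place of $\eps$, which is enough.
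\end{proof}

\section{A decomposition of Jacobians and the least energy}

We keep $N\ge3$. To split a Jacobian into blocks we compare the Lipschitz truncations of the map (see \cite{AF}) at consecutive heights.

\begin{lemma}\label{trunc}
For every $u\in\A$ there are blocks $a_i$ with $\sum_i\cost(a_i)\le CE(u)$ and $\sum_i\W(a_i)<\infty$, such that $\sum_ia_i$ converges to $Ju$ in $\X$ and to $\det\nabla u$ a.e.
\end{lemma}

\begin{proof}
Let $R=\|u\|_\infty$, let $M$ be the Hardy--Littlewood maximal function of $|\nabla u|$, and let $O_k=\{M>2^k\}$ for $k\in\Z$. Since $N-1>1$,
\begin{equation}\label{max}
\sum_k2^{k(N-1)}|O_k|\le C\int M^{N-1}dx\le CE(u).
\end{equation}
The precise representative of $u$ is $C2^k$-Lipschitz on the closed set $O_k^c$. Extend it to a $C2^k$-Lipschitz map $u_k:\R^N\to\overline B(0,R)$. Then $|\nabla u_k|\le C\min\{2^k,M\}$ a.e. By dominated convergence, $u_k\to u$ in energy as $k\to+\infty$ and $E(u_k)\to0$ as $k\to-\infty$. Hence the series $\sum_k(\det\nabla u_{k+1}-\det\nabla u_k)$ converges to $Ju$ in $\X$ and to $\det\nabla u$ a.e.

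Its $k$-th term vanishes a.e.\ outside $O_k$ and is bounded by $C2^{kN}$. By Piola's identity it equals $\dv\xi_k$, where
$$\xi_k=\int_0^1\big(\cof\nabla((1-t)u_k+tu_{k+1})\big)^T(u_{k+1}-u_k)\,dt.$$
As $u_{k+1}=u_k$ on $O_k^c$,
$$|\xi_k|\le C2^{k(N-1)}\min\{2^k\dist(\cdot,O_k^c),\,R\}.$$
For $Q\in\Q(O_k)$ let $\zeta_Q=\eta_Q/\sum_{Q'}\eta_{Q'}$, so that $|\nabla\zeta_Q|\le C/\ell(Q)$. Then
$$a_{k,Q}:=\dv(\zeta_Q\xi_k)=\zeta_Q\dv\xi_k+\nabla\zeta_Q\cdot\xi_k$$
is a block on $2Q$ with $\lambda=C2^k$, and $\W(a_{k,Q})\le\|\zeta_Q\xi_k\|_1\le CR2^{k(N-1)}|Q|$. Moreover $\sum_Qa_{k,Q}=\dv\xi_k$ in $\X$ and a.e. The two bounds follow from \eqref{max}. They make the double series absolutely convergent in both senses.
\end{proof}

The two constructions together give the main result.

\begin{theorem}\label{main}
Let $N\ge3$. For $f\in\X$ the following are equivalent:
\begin{enumerate}
\item $f$ is a finite linear combination of Jacobians of maps in $\A$;
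\item $f$ is the sum of $K(N)$ such Jacobians;
\item $f=h+g$ with $h\in\Ha^{1-1/N}$ and $g\in\G$.
\end{enumerate}
Moreover \eqref{energy} holds for every $f\in\X$ and $R>0$.
\end{theorem}

\begin{proof}
Let $u\in\A$. Apply Lemma \ref{moment} to each block $a_i$ of Lemma \ref{trunc}, and call $g_i=m_i(\delta_{p_i}-\delta_{n_i})$ the resulting dipole. We have $m_i|p_i-n_i|\le\W(a_i)$ and $m_i^\alpha|p_i-n_i|\le C\cost(a_i)$. So $g=\sum_ig_i\in\G$ and $G(g)\le CE(u)$. The series $h=\sum_i(a_i-g_i)$ converges in $\X$, and therefore
$$\|h\|_{\Ha^\alpha}^\alpha\le\sum_i\|a_i-g_i\|^\alpha_{\Ha^\alpha}\le CE(u).$$
Thus $[Ju]\le CE(u)$. A multiple of a Jacobian is a Jacobian and $[\,\cdot\,]$ is subadditive, so (1) implies (3). With \eqref{basic} we also get the lower bound in \eqref{energy}. Theorem \ref{exist} gives the upper bound and shows that (3) implies (2), which in turn implies (1).
\end{proof}

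\subsection{Comparisons with classical results}
For dipoles which are far apart, the Hardy term is of no help.

\begin{prop}\label{sep}
Let $f=\sum_km_k(\delta_{p_k}-\delta_{n_k})$ with $m_k>0$, $\ell_k=|p_k-n_k|>0$ and $\sum_km_k\ell_k<\infty$. Assume that the balls $\overline B(p_k,\ell_k)$ are disjoint. Then $f$ is a Jacobian if $\sum_km_k^\alpha\ell_k<\infty$, and it is not a finite sum of Jacobians otherwise. The span of the Jacobians is dense and meagre in $\X$.
\end{prop}

\begin{proof}
The first claim follows from Proposition \ref{single}. Let $r_k=\ell_k/(2\sqrt N)$ and, for $f'\in\X$,
$$\Psi(f')=\sum_k\int_{p_k+D_{r_k}}|A_{r_k}f'|^\alpha dx.$$
Then $\Psi(f)=\sum_km_k^\alpha r_k$. Let $a$ be a block on a cube $P$ of side $\ell$. By \eqref{cases}, the terms of $\Psi(a)$ with $r_k\le\ell$ add up to at most $\lambda^{N-1}|2P|$. A term with $r_k>\ell$ vanishes unless $P\subset B(p_k,\ell_k)$, which happens for at most one $k$. So $\Psi(a)\le C\cost(a)$ by \eqref{avg}, and $\Psi(f')\le C[f']$ by Proposition \ref{repr}. This proves the second claim.

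The span is dense because it contains all dipoles. The functional $\Psi$ is lower semicontinuous on $\X$. For the points of Example \ref{ex}, the set $\{\Psi<\infty\}$ is thus a proper $F_\sigma$ subspace. It is therefore meagre, and it contains the span.
\end{proof}

When $Ju$ is a measure, its absolutely continuous part is $\det\nabla u$ \cite{Mu,DG}. The decomposition gives a form of this identity which requires no assumption on $Ju$.

\begin{prop}
As $r\to0$ we have $A_rJu\to\det\nabla u$ in $L^\alpha$ for every $u\in\A$, and $A_rg\to0$ in $L^\alpha$ for every $g\in\G$.
\end{prop}

\begin{proof}
For a block, $A_ra\to a$ in $L^\alpha$. By \eqref{avg}, if the blocks $a_i$ represent $f$, then $A_rf$ tends in $L^\alpha$ to their pointwise sum. This sum is $\det\nabla u$ in Lemma \ref{trunc}, and it vanishes a.e.\ in \eqref{tele}.
\end{proof}

So the pointwise determinant is carried entirely by the Hardy term, and $\G$ contains no nonzero integrable function, in agreement with \cite{DS}. A dipole is not in $\Ha^\alpha$, so neither summand can be omitted from Theorem \ref{main}. The Hardy term matters even for finitely many charges.

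\begin{example}
Let $f_j=j^{-N}\sum_x(\delta_x-\delta_{x+2e_1})$, where $x$ runs over $j^{-1}\Z^N\cap[0,1)^N$. By Lemma \ref{moment} and \eqref{energy}, $E_1(f_j)\le C$. On the other hand $G(f_j)$ grows at least like $\log j$, a phenomenon exploited in \cite{Be}. Indeed, consider $\sum_r\int\min\{|A_rf|,1\}\,dx$, with $r$ running over the powers of $2$. For a dipole of weight $m$ and length $\ell$ this is at most $C\sum_r\ell r^{N-1}\min\{mr^{-N},1\}\le Cm^\alpha\ell$, so it is at most $CG(f)$ on $\G$. But $A_rf_j\ge2^{-N}$ on $(\frac14,\frac34)^N$ whenever $2/j\le r\le1/2$.
\end{example}

\section{A counterexample in the plane}

For $N=2$ the maximal inequality \eqref{max} fails, and so does the conclusion of Theorem \ref{main}. We first need a lower bound for $[f]$ involving many scales.

\begin{lemma}\label{scales}
Let $N=2$, $r_k=r_09^{-k}$ and $t_k=t_09^k$, with $r_0,t_0>0$. For every $f\in\X$,
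$$\sum_kt_k^{-1/2}\int\min\{|A_{r_k}f|,t_k\}\,dx\le C[f].$$
\end{lemma}

\begin{proof}
By Proposition \ref{repr} and subadditivity it suffices to bound the left side by $C\cost(a)$ for a block $a$. We use \eqref{cases}. If $r_k\le\ell$, the $k$-th term is at most $4\ell^2t_k^{-1/2}\min\{\lambda^2,t_k\}$, and these numbers add up to at most $C\lambda\ell^2$. If $r_k>\ell$, it is at most $C\ell\mu_k^{-1/2}\min\{m,\mu_k\}$, where $\mu_k=t_kr_k^2=\mu_09^{-k}$. These numbers add up to at most $Cm^{1/2}\ell$.
\end{proof}

The map is built on a Cantor function. Such functions play a similar part in the failure of the weak type estimates for $W^{1,1}$ studied in \cite{BSVY}.

\begin{theorem}
There is a continuous, compactly supported map $u\in W^{1,1}(\R^2;\R^2)$ with $Ju\notin\Ha^{1/2}+\G$.
\end{theorem}

\begin{proof}
Let $T_0=[0,1]$, and obtain $T_{k+1}$ by keeping the first, fifth and last ninth of each interval of $T_k$. Thus $T_k$ consists of $3^k$ intervals of length $9^{-k}$. For $n\ge1$ let
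$$\gamma_n(t)=3^n|T_n\cap(-\infty,t]|,\qquad\chi_j(t)=(1-9^j\dist(t,T_j))^+,$$
and let $\sigma_j(t)=3^{-j}\dist(9^jt,\Z)1_{[0,1]}(t)$. Fix $\zeta\in C_c^\infty((-2,3)^2)$ equal to $1$ on $[-1,2]^2$, and set
$$w_n(x)=\Big(\zeta(x)\gamma_n(x_1),\ \frac1n\sum_{j=0}^{n-1}\chi_j(x_1)\sigma_j(x_2)\Big).$$
The $j$-th summand has gradient at most $C3^j$ and support of area at most $C3^{-j}$. So the Lipschitz maps $w_n$ satisfy $\|w_n\|_\infty+E(w_n)\le C$. Since $\chi_j=1$ on $T_n$ for $j<n$,
$$Jw_n=\frac1n\,\gamma_n'(x_1)\,\psi_n'(x_2),\qquad\psi_n=\sum_{j=0}^{n-1}\sigma_j.$$

Let $1\le k\le n$ and $r=9^{-k}$. If $a$ is within $r/2$ of the left endpoint of an interval of $T_k$, then $\gamma_n(a+r)-\gamma_n(a)\ge3^{-k}/2$. These $a$ fill a set of measure $3^{-k}$.

Next, let $[b,b+r]\subset[0,1]$ be an interval on which $\sigma_{k-1}$ is affine. These $b$ fill a set of measure $7/9$. By periodicity, the $\sigma_j$ with $j\ge k$ take equal values at $b$ and $b+r$. Therefore
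$$|\psi_n(b+r)-\psi_n(b)|\ge\Big(3^{k-1}-\sum_{0\le j\le k-2}3^j\Big)r\ge\frac{3^{-k}}6.$$
Consequently $|A_rJw_n|\ge t_k:=9^k/(12n)$ on a set of area $\frac793^{-k}$, and the squares involved lie in $(-2,3)^2$.

Now take $\rho_i=2^{-i}$ and $n_i=64^i$, and choose points $x_i$ so that the squares $x_i+\rho_i[-2,3]^2$ are disjoint and lie in a bounded set. The series
$$u(x)=\sum_{i\ge1}\rho_i\,w_{n_i}\Big(\frac{x-x_i}{\rho_i}\Big)$$
converges uniformly and in $W^{1,1}$. Apply Lemma \ref{scales} with $r_0=\rho_i$ and $t_0=1/(12n_i)$, keeping only the contribution of the $i$-th square. We get
$$C[Ju]\ \ge\ \rho_i^2\sum_{k=1}^{n_i}\frac79\,3^{-k}\,t_k^{1/2}=\frac{7}{9\sqrt{12}}\,\rho_i^2\sqrt{n_i}=\frac{7\cdot2^i}{9\sqrt{12}}.$$
As $i$ is arbitrary, $[Ju]=\infty$.
\end{proof}

\end{document}
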